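# ON THE COMPLEXITY OF SET-VALUED MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In this paper, we determine how many evaluations of a set-valued mapping are needed to halve the residual of a mixed variational inequality in an infinite-dimensional Hilbert space. The values are closed and bounded, but not necessarily convex. Each point of one value is assumed to have a partner in every other value with which it satisfies both the $L$-Lipschitz inequality and the $c$-strong monotonicity inequality. With $\kappa=L/c$, the answer has order $\kappa^2$, whereas order $\kappa$ suffices for single-valued mappings. The lower bound holds even for randomized methods that receive the entire set at each evaluation, and the resolvent iteration attains it. If the values have uniform covering exponent $\alpha$, then $\kappa^{1+\alpha+o(1)}$ evaluations suffice, and $\kappa^{1+\alpha/2+o(1)}$ suffice when the convex term is absent.

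2020 Mathematics Subject Classification: 49J40, 47H04, 65K15, 90C60.

Key words and phrases: set-valued mixed variational inequality, resolvent operator, oracle complexity, lower bound, acceleration.

## 1. Introduction

A standard way to solve a set-valued variational inequality is to combine a resolvent step with Nadler's selection technique [8]. Zhao, Liu and Kang [16] applied it to a broad class of mixed variational inequalities. In the basic case, their contraction factor is
$$\theta=\sqrt{1-2\rho c+\rho^2L^2},$$
where $c$ and $L$ are the constants of strong monotonicity and Lipschitz continuity. With the best step $\rho$, this estimate requires order $\kappa^2$ iterations to halve the error, where $\kappa=L/c$.

For single-valued mappings one can do much better. Methods of extragradient type need only order $\kappa$ iterations (see [6], [10], and [15] for lower bounds). It is natural to ask whether the square is also avoidable for set-valued mappings.

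To pose this question, one must first weaken the monotonicity assumption of [16], because together with Hausdorff continuity it forces the monotone term to be single-valued [7]. The iteration uses monotonicity only between consecutive selections, and we assume just that suitable selections exist. This is the relaxed form of monotonicity studied in [1], [3], [11], imposed jointly with Nadler's condition.

We prove that for this class the square cannot be removed (Theorem 3.1). This holds for every method, even one that is randomized, has unlimited computing power, and is given the whole set $Mx$ at each evaluation. Thus the resolvent iteration halves the residual in the optimal number of evaluations, up to an absolute factor. We then construct a new algorithm which beats the square when the values have small covering dimension (Theorem 4.1).

The closest lower bounds known to us show that gradient descent cannot be accelerated under the restricted secant or Polyak–Łojasiewicz conditions [5], [14]. There an evaluation returns a single gradient. The recent work [13] treats a different question, the complexity class of Nadler's theorem. We borrow the idea of revealing hidden directions one at a time from [9] (see also [2]). The new task is to hide them from an observer who sees an entire value, while preserving monotonicity at every point of that value.

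## 2. Preliminaries

Let $H$ be a real Hilbert space and $CB(H)$ the family of its nonempty closed bounded subsets. Let $\phi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Its resolvent $J_\rho=(I+\rho\partial\phi)^{-1}$ is single-valued and nonexpansive for each $\rho>0$. Given $M:H\to CB(H)$, we consider the following problem:

Find $x\in H$ and $u\in Mx$ such that
$$\langle u,y-x\rangle\ge\phi(x)-\phi(y),\qquad y\in H.\tag{2.1}$$

This is the problem of [16] with $g=I$, $N(u,w,z)=u$ and $\phi(y,x)=\phi(y)$. It is equivalent to $x=J_\rho(x-\rho u)$ with $u\in Mx$. If $\phi=0$, it becomes the inclusion $0\in Mx$. We write $\Sigma$ for the set of points $x$ that solve (2.1).

**DEFINITION 2.1.** Let $0<c\le L$ and $\kappa=L/c$. A mapping $M:H\to CB(H)$ belongs to the class $\mathcal M(c,L)$ if, for all $x,y\in H$ and $u\in Mx$, there is $v\in My$ with
$$\langle v-u,y-x\rangle\ge c\|y-x\|^2,\qquad \|v-u\|\le L\|y-x\|.\tag{2.2}$$

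Such a mapping is $L$-Lipschitz in the Hausdorff metric, and hence has closed graph.

**REMARK 2.1.** Suppose the first inequality in (2.2) were required for every $v\in My$, as in [16]. Given $u,u'\in Mx$, take $y=x+t(u-u')$ and choose $v\in My$ tending to $u'$ as $t\downarrow0$. This gives $-\|u-u'\|^2\ge0$, so $M$ is single-valued. In contrast, $\mathcal M(c,L)$ is closed under finite unions. It also contains $F+K$ whenever $F\in\mathcal M(c,L)$ is single-valued and $K\in CB(H)$.

**DEFINITION 2.2.** The *residual* at $x$ is
$$r(x)=\operatorname{dist}\bigl(0,Mx+\partial\phi(x)\bigr).$$
A *state* is a triple $(x,u,\xi)$ with $u\in Mx$ and $\xi\in\partial\phi(x)$. Its residual is $\|u+\xi\|$.

**DEFINITION 2.3.** A *method with $N$ evaluations* knows $c$, $L$, $\phi$ and a starting point $x_0$. It produces points $X_1,\dots,X_{N+1}$, where $X_j$ is an arbitrary function of the sets $MX_1,\dots,MX_{j-1}$. Its output is $X_{N+1}$. A *randomized* method may also use a random seed. In that case each $X_j$ is assumed measurable in the seed for every fixed $M$.

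**DEFINITION 2.4.** Let $A\ge1$ and $\alpha\ge0$. A set $S\subset H$ is *$(A,\alpha)$-thin* if, whenever $0<\delta'\le\delta$, its intersection with any closed ball of radius $\delta$ can be covered by at most $A(\delta/\delta')^\alpha$ closed balls of radius $\delta'$ centered in $S$.

For example, a set of at most $m$ points is $(m,0)$-thin, and a union of $m$ segments is $(2m,1)$-thin.

The next algorithm is the iteration of [16], with selections made according to (2.2).

**ALGORITHM 2.1.** Given a state $(x_0,u_0,\xi_0)$ and $0<\rho<2c/L^2$, set
$$x_{n+1}=J_\rho(x_n-\rho u_n),\qquad \xi_{n+1}=\frac{x_n-x_{n+1}}{\rho}-u_n.$$
Choose $u_{n+1}\in Mx_{n+1}$ so that (2.2) holds for $(x,u)=(x_n,u_n)$ and $(y,v)=(x_{n+1},u_{n+1})$.

**LEMMA 2.1.** *Let $M\in\mathcal M(c,L)$, $r_n=\|u_n+\xi_n\|$ and $\theta=\sqrt{1-2\rho c+\rho^2L^2}$. Then*
$$r(x_n)\le r_n\le\theta^nr_0,\qquad \sum_{n\ge0}\|x_{n+1}-x_n\|\le\frac{\rho r_0}{1-\theta},$$
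*and $(x_n,u_n)$ converges strongly to a solution of (2.1).*

PROOF. We have $\xi_n\in\partial\phi(x_n)$, so $x_n=J_\rho(x_n+\rho\xi_n)$ and $\|x_{n+1}-x_n\|\le\rho r_n$. By (2.2),
$$\rho r_{n+1}=\|\rho(u_{n+1}-u_n)-(x_{n+1}-x_n)\|\le\theta\|x_{n+1}-x_n\|\le\theta\rho r_n.$$
This gives the estimates. Hence $\{x_n\}$ is Cauchy, and so is $\{u_n\}$ by (2.2). The limits satisfy $u\in Mx$ and $x=J_\rho(x-\rho u)$. $\square$

The next two lemmas will be used to verify (2.2).

**LEMMA 2.2.** *Let $M:H\to CB(H)$ have closed graph. Suppose that for every $x\in H$, $u\in Mx$ and unit vector $d$ there is $w\in H$ such that*
$$\langle w,d\rangle\ge c,\qquad\|w\|\le L,\qquad u+tw\in M(x+td)\quad\text{for all small }t>0.$$
*Then $M\in\mathcal M(c,L)$.*

PROOF. Let $u\in Mx$ and $y=x+Td$, where $T>0$ and $\|d\|=1$. Order the closed set
$$\{(t,v):0\le t\le T,\ v\in M(x+td)\}$$
by declaring $(t,v)\preceq(t',v')$ when
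$$t\le t',\qquad\langle v'-v,d\rangle\ge c(t'-t),\qquad\|v'-v\|\le L(t'-t).$$
On a chain, $v$ is a Lipschitz function of $t$. It therefore has a limit at the supremum of $t$, and this gives an upper bound for the chain. By Zorn's lemma there is a maximal element $(t,v)\succeq(0,u)$. The hypothesis forces $t=T$, and then $v$ satisfies (2.2). $\square$

**LEMMA 2.3.** *Let $d,q,\chi\in H$ satisfy $\|d\|=1$ and $\langle\chi,q\rangle>0$. Then there is $w\in H$ with*
$$\langle w,d\rangle\ge0,\qquad\langle q,w\rangle>\langle\chi,d\rangle,\qquad\|w\|\le\frac{3\|\chi\|}{2\|q\|}.$$

PROOF. Dividing $q$ and $\chi$ by $\|q\|$, we may assume $\|q\|=1$. Put $e=\langle\chi,q\rangle$ and
$$w=(\langle\chi,d\rangle+\varepsilon)q-\langle q,d\rangle(\chi-eq).$$
Then
$$\langle q,w\rangle=\langle\chi,d\rangle+\varepsilon,\qquad\langle w,d\rangle=e\langle q,d\rangle^2+\varepsilon\langle q,d\rangle,\qquad\|w\|\le\sqrt2\,\|\chi\|+\varepsilon.$$
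Every sufficiently small $\varepsilon>0$ will do. $\square$

## 3. Lower bound

In this section, we show that no method improves on the order $\kappa^2$. The numerical constants have not been optimized.

**THEOREM 3.1.** *Let $H$ be infinite-dimensional, $\phi=0$ and $x_0=0$. Let $N$ be an integer with $1\le N\le10^{-6}\kappa^2$, and let $0<\delta<1$. For every randomized method with $N$ evaluations there is $M\in\mathcal M(c,L)$ with $r(0)>0$ such that, with probability at least $1-\delta$, the output $X$ satisfies*
$$r(X)\ge\Bigl(1-\frac{10^5N}{\kappa^2}\Bigr)r(0)\ge\frac9{10}\,r(0),\qquad\operatorname{dist}(X,\Sigma)>\frac12\operatorname{dist}(0,\Sigma).\tag{3.1}$$
*For a deterministic method, such an $M$ exists whenever $\dim H\ge18N$.*

The values of $M$ will be unions of half-spaces, truncated by a large ball. The normals are tilted by about $1/\kappa$ towards hidden directions, and the half-spaces move with the hidden coordinates. This produces strong monotonicity without any progress along directions already known. Each new tilt lowers the residual by only about $1/\kappa^2$.

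PROOF. Multiplying $M$ by a positive constant does not affect (3.1), so we may assume $L=2$. Then $c=2/\kappa\le0.002$. Put
$$b=24c,\qquad\eta=10b^2,\qquad K=4N,\qquad R=6/c,\qquad h_k=1-k\eta\quad(0\le k\le K).$$
We have
$$K\eta\le\frac{10^5N}{\kappa^2}\le\frac1{10},\qquad b\sqrt K\le\frac1{10},\qquad\frac9{10}\le h_k\le1.\tag{3.2}$$

*Step 1. Construction.* Let $E_1,\dots,E_K$ be mutually orthogonal four-dimensional subspaces, with orthogonal projections $P_1,\dots,P_K$. They will be chosen in Step 6.

A *frame of length $k$*, where $0\le k\le K$, is a tuple $\omega=(n_1,\dots,n_k)$ of unit vectors $n_i\in E_i$. Define
$$Q_\omega=\{p\in H:\|p\|\le1,\ \langle p,n_i\rangle\ge b\text{ for }1\le i\le k\},\qquad p_\omega=b\sum_{i=1}^kn_i.$$
By (3.2), $\|p_\omega\|\le1/2$ and $p_\omega\in Q_\omega$. For $k\ge1$ put
$$z_\omega(x)=\max_{1\le i\le k}\bigl(h_i+\langle n_i,x\rangle\bigr).$$
Define
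$$f_\omega=\begin{cases}h_0-\eta/2,&k=0,\\[2pt] \max\{z_\omega,\ (z_\omega+h_k)/2,\ h_k-\eta/2\},&0<k<K,\\[2pt] \max\{z_\omega,\ (z_\omega+h_k)/2\},&k=K.\end{cases}$$
We also need the penalty
$$\pi(x,p)=c\max\{0,\ -\langle p,x\rangle-\|x\|/2\},$$
whose purpose is to make the truncation by a ball possible. It is convex in $p$ and vanishes when $\|p\|\le1/2$. For $\|p\|\le1$, it is $(3c/2)$-Lipschitz in $x$. Set
$$G(x,u)=\max_{\omega,\ p\in Q_\omega}\bigl[\langle p,u\rangle-\pi(x,p)-f_\omega(x)\bigr],\tag{3.3}$$
$$Mx=\{u\in H:G(x,u)\ge0,\ \|u-2cx\|\le R\}.$$

The maximum in (3.3) is attained. Indeed, for each length, the admissible pairs $(\omega,p)$ form a compact set when $p$ carries the weak topology, and the bracket is continuous on it. The brackets are uniformly Lipschitz in $(x,u)$, so $G$ is continuous and $M$ has closed graph.

Taking the empty frame and $p=u/(2\|u\|)$ gives
$$G(x,u)>0\qquad\text{if }\|u\|\ge2.\tag{3.4}$$
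Since $R>2$, each $Mx$ is nonempty. Thus $M:H\to CB(H)$.

*Step 2. Maximizers at a boundary point.* Suppose that $G(x,u)=0$. Let $(\omega,p)$ attain the maximum, and let $k$ be the length of $\omega$. By (3.4), $\|u\|\le2$. We claim that
$$k\ge1,\qquad f_\omega=\max\{z_\omega,(z_\omega+h_k)/2\}\quad\text{near }x.\tag{3.5}$$

This is clear if $k=K$, or if $k\ge1$ and $z_\omega(x)>h_{k+1}$. In every other case, $k<K$ and $f_\omega(x)=h_k-\eta/2$. We show that this is impossible.

Choose a unit vector $n\in E_{k+1}$ orthogonal to $x$, $u$ and $p$. Put
$$\omega'=(\omega,n),\qquad p'=(1-2b^2)p+2b^2p_\omega+bn.$$
Then $\|p'\|^2\le(1-b^2)^2+b^2\le1$. Also $\langle p',n\rangle=b$ and $\langle p',n_i\rangle\ge b$ for $i\le k$. Hence $p'\in Q_{\omega'}$. Moreover, $z_{\omega'}(x)=h_{k+1}$, so
$$f_{\omega'}(x)=h_{k+1}=f_\omega(x)-5b^2.$$

The function $\langle\cdot,u\rangle-\pi(x,\cdot)$ is concave, and is unchanged when $bn$ is added to its argument. It equals $f_\omega(x)\le1$ at $p$ and is at least $-1$ at $p_\omega$. Its value at $p'$ is therefore at least $f_\omega(x)-4b^2$. This gives $G(x,u)\ge b^2$, a contradiction. Thus (3.5) holds.

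Testing (3.3) with $(\omega,p_\omega)$ gives $f_\omega(x)\ge-1$. We also have $f_\omega(x)+\pi(x,p)=\langle p,u\rangle\le2$. Together with (3.5), these yield
$$\pi(x,p)\le3,\qquad-3\le z_\omega(x)\le2.\tag{3.6}$$
Finally, we may assume $\|p\|=1$, by adding to $p$ a vector orthogonal to $p,x,u,n_1,\dots,n_k$. This is possible because $\dim H>K+3$.

*Step 3. The mapping belongs to $\mathcal M(c,2)$.* Fix $u\in Mx$ and a unit vector $d$, and put
$$W=\{w:\langle w,d\rangle\ge c,\ \|w\|\le2\}.$$
By Lemma 2.2, it suffices to find $w\in W$ with $u+tw\in M(x+td)$ for small $t>0$. If $G(x,u)>0$, take $w=2cd$.

Now let $G(x,u)=0$, and take $(\omega,p)$ as in Step 2, with $\|p\|=1$. By (3.5), there are $\sigma\in\{1/2,1\}$ and an index $i$ attaining the maximum in $z_\omega(x)$ such that
$$f_\omega(x+td)=f_\omega(x)+t\sigma\langle n_i,d\rangle$$
for small $t>0$. Put $a=\sigma n_i+\frac32cd$. The Lipschitz bound for $\pi$ gives, for these $t$,
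$$G(x+td,u+tw)\ge t\bigl(\langle p,w\rangle-\langle a,d\rangle\bigr).$$
It is therefore enough to find $w\in W$ such that
$$\langle p,w\rangle>\langle a,d\rangle\tag{3.7}$$
and, in case $\|u-2cx\|=R$, also
$$\langle\nu,2cd-w\rangle>0,\qquad\text{where }\nu=(u-2cx)/R.\tag{3.8}$$
Write $a_0=a-2cp$. Since $\langle p,n_i\rangle\ge b=24c$,
$$\langle a_0,p\rangle\ge8.5c,\qquad\|a_0\|\le1+3.5c.\tag{3.9}$$

If $\|u-2cx\|<R$, apply Lemma 2.3 with $q=p$ and $\chi=a_0+cp$, and add $cd$ to the resulting vector. The sum lies in $W$ and satisfies (3.7).

Suppose that $\|u-2cx\|=R$. Then $2c\|x\|\le R+2$, and (3.6) gives
$$R\langle p,\nu\rangle\le2+6+c\|x\|\le R/2+9.$$
By (3.6) and the choice of $i$, we have $|\langle n_i,x\rangle|\le4$. Hence $|\langle n_i,\nu\rangle|\le(2+8c)/R\le c/2$. Consequently,
$$\langle p,\nu\rangle\le0.6,\qquad|\langle a_0,\nu\rangle|\le4c.\tag{3.10}$$

Assume that no $w\in W$ satisfies both (3.7) and (3.8). Then the convex set
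$$\bigl\{\bigl(\langle p,w\rangle-\langle a,d\rangle,\ \langle\nu,2cd-w\rangle\bigr):w\in W\bigr\}\subset\mathbb R^2$$
misses the open positive quadrant. By separation, some nontrivial nonnegative combination of the two coordinates is nonpositive on it. The first coefficient is not zero, since $2cd-c\nu\in W$ makes the second coordinate positive. Normalize the coefficients to $1$ and $\mu\ge0$, and put
$$q=p-\mu\nu,\qquad\chi=a_0+cq.$$
The separation inequality becomes
$$\langle q,w-cd\rangle\le\langle\chi,d\rangle,\qquad w\in W.\tag{3.11}$$

By (3.9), (3.10) and $\|q\|\ge|\mu-1|$,
$$\langle\chi,q\rangle\ge c\bigl(8.5-4\mu+(\mu-1)^2\bigr)=c\bigl((\mu-3)^2+0.5\bigr)>0.$$
Also $\|q\|^2\ge1-1.2\mu+\mu^2\ge0.64$, so
$$\frac{\|\chi\|}{\|q\|}\le\frac{1+3.5c}{0.8}+c<1.3.$$
Let $w_0$ be given by Lemma 2.3. Then $\|w_0\|<1.95$, so $cd+w_0\in W$. This vector violates (3.11). We conclude that $M\in\mathcal M(c,2)$.

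*Step 4. What a value reveals.* Let $1\le j<K$. We claim that
$$\|P_jx\|\le\eta\quad\Longrightarrow\quad Mx\text{ does not depend on }E_{j+2},\dots,E_K,\ \text{ and }\ r(x)\ge h_{j+1}.\tag{3.12}$$

Let $\omega$ have length at least $j+1$, and let $\omega'$ consist of its first $j+1$ vectors. Then $z_{\omega'}(x)\ge h_j-\eta=h_{j+1}$, and hence
$$h_{j+1}\le f_{\omega'}(x)=z_{\omega'}(x)\le z_\omega(x)\le f_\omega(x).$$
Since $Q_\omega\subset Q_{\omega'}$, frames longer than $j+1$ can be omitted from (3.3) at this $x$, for every $u$.

Frames of length $k\le j$ satisfy $f_\omega(x)\ge h_k-\eta/2\ge h_{j+1}$. Thus $f_\omega(x)\ge h_{j+1}$ for all frames, and $G(x,u)\ge0$ implies $\|u\|\ge h_{j+1}$. This proves (3.12).

In particular, $r(0)>0$. The empty frame shows that $M0$ contains every unit vector, so $r(0)\le1$.

*Step 5. The solutions.* Since $\pi(x,p_\omega)=0$, we have $G(x,0)\ge0$ exactly when $f_\omega(x)\le0$ for some frame. This means that $\omega$ has length $K$ and $z_\omega(x)\le-h_K$. Therefore
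$$\Sigma=\{x:2c\|x\|\le R,\ \|P_ix\|\ge h_i+h_K\text{ for }1\le i\le K\}.\tag{3.13}$$
A sum of vectors of norm $2$, one from each $E_i$, belongs to $\Sigma$. Hence $\operatorname{dist}(0,\Sigma)\le2\sqrt K$.

*Step 6. Choice of the subspaces.* Fix an infinite sequence of mutually orthogonal four-dimensional subspaces, from which the $E_i$ will be taken. By Bessel's inequality, the projections of any random vector onto these subspaces tend to zero pointwise, and hence in probability.

For $j=1,\dots,N+1$, proceed as follows. Suppose $E_1,\dots,E_{2j-2}$ have been chosen. Complete them provisionally to $K$ subspaces, run the method on the resulting mapping, and call its $j$-th point $Y_j$. Discard the provisional subspaces. Now choose unused subspaces $E_{2j-1}$ and $E_{2j}$ so that, for each of them, all of $Y_1,\dots,Y_j$ have projections of norm at most $\eta$ with probability at least $1-\delta/K$.

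Choose any remaining $E_i$ in the same way, using $Y_1,\dots,Y_{N+1}$, and let $M$ be the final mapping. With probability at least $1-\delta$,
$$\|P_iY_j\|\le\eta\qquad(1\le j\le N+1,\ \ 2j-1\le i\le K).\tag{3.14}$$
For a deterministic method, choose each $E_i$ instead to be orthogonal to the previous subspaces and to all the $Y_j$ already defined. This needs only $4K+N+1\le18N$ dimensions, and again gives (3.14).

Fix a seed for which (3.14) holds. We claim that, on every mapping of Step 1 whose first $2j-2$ subspaces are $E_1,\dots,E_{2j-2}$, the method begins with $Y_1,\dots,Y_j$. This is clear for $j=1$.

Suppose it holds for some $j\le N$, and consider mappings whose first $2j$ subspaces are $E_1,\dots,E_{2j}$. By (3.12) and (3.14), they all have the same values at $Y_1,\dots,Y_j$. They therefore all lead to the same next point. One of them is the provisional mapping that defined $Y_{j+1}$, so the claim follows.

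Thus the output on $M$ is $X=Y_{N+1}$, and $\|P_iX\|\le\eta$ for the $K/2$ indices $i\ge2N+1$. By (3.12),
$$r(X)\ge h_{2N+2}\ge1-K\eta.$$
Together with (3.2) and $r(0)\le1$, this proves the first part of (3.1). By (3.13),
$$\operatorname{dist}(X,\Sigma)\ge(1.8-\eta)\sqrt{K/2}>\sqrt K\ge\tfrac12\operatorname{dist}(0,\Sigma).$$
This is the second part. $\square$

**COROLLARY 3.1.** *Let $H$ be infinite-dimensional and $\kappa\ge1000$. Consider methods that achieve $r(X)\le r(x_0)/2$ for all $M\in\mathcal M(c,L)$, all $\phi$ and all $x_0\in\operatorname{dom}\partial\phi$. The least number of evaluations used by such a method lies between $10^{-6}\kappa^2$ and $3\kappa^2$. The same bounds hold for randomized methods with any prescribed positive probability of success.*

PROOF. The lower bound follows from Theorem 3.1 with $N=\lfloor10^{-6}\kappa^2\rfloor$. For the upper bound, we may assume $r(x_0)>0$. Choose a state at $x_0$ with residual at most $2r(x_0)$, and run Algorithm 2.1 with $\rho=c/L^2$. Computing $x_n$ takes $n$ evaluations, and Lemma 2.1 gives
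$$r(x_n)\le2e^{-n/(2\kappa^2)}r(x_0).$$
Take $n=\lceil2\kappa^2\ln4\rceil\le3\kappa^2$. $\square$

**REMARK 3.1.** The lower bound applies to every larger class of problems. In particular, it applies when the two inequalities in (2.2) may be satisfied by different selections.

**REMARK 3.2.** The proof uses nonconvex values and does not settle the convex-valued case. Also, Corollary 3.1 concerns halving the residual. For a reduction by a small factor $\varepsilon$, Lemma 2.1 gives $O(\kappa^2\ln(1/\varepsilon))$ evaluations, and we do not prove that the logarithm must multiply $\kappa^2$.

## 4. Convergence result for thin values

In this section, we show that acceleration is possible when the values are small. We follow the proximal point method [12]. Here a proximal subproblem can have many solutions, and some may increase the residual. We therefore prove that a good solution exists, and then search for it.

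Throughout, $M\in\mathcal M(c,L)$ and
$$\tau=e^{-\sqrt{\ln2\kappa}}<\frac12,\qquad\ell=\frac{\tau}{2L},\qquad s=c\ell=\frac{\tau}{2\kappa}<\frac14.$$
A *proximal pair* for $x$ is a pair $(y,v)$ with $v\in My$ and $y=J_\ell(x-\ell v)$.

**LEMMA 4.1.** *Let $(x,u,\xi)$ be a state with residual $r>0$.*

(i) *There is a proximal pair $(y,v)$ for $x$ such that*
$$\|x-y\|/\ell\le(1-s/3)r,\qquad\|v-u\|\le\tau r/2.$$

(ii) *If $\phi=0$, there is a proximal pair $(y,v)$ for $x$ such that $e=\|v-u\|/r$ satisfies $e\le2$ and*
$$\|x-y\|/\ell\le\Bigl(1-\frac{s+e^2}{8}\Bigr)r.$$

PROOF. (i) The mapping $y\mapsto My+(y-x)/\ell$ belongs to $\mathcal M(c+1/\ell,L+1/\ell)$, with selections inherited from (2.2) for $M$. Run Algorithm 2.1 for this mapping from $(x,u,\xi)$, using these selections.

As $\rho\downarrow0$, the factor $\rho/(1-\theta)$ in Lemma 2.1 tends to $\ell/(1+s)$. For small $\rho$, the total length of the steps is thus at most
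$$\frac{\ell r}{1+s/2}\le\ell(1-s/3)r.$$
The selections from $M$ move by at most $L$ times this length. The limit is the required pair.

(ii) Here $r=\|u\|$. Put $h=\ell/(1+s)$, and let $\Gamma$ be the closed graph of $y\mapsto My-c(y-x)$. By (2.2), for $(y,w)\in\Gamma$ and $y'\in H$ there is $(y',w')\in\Gamma$ with
$$\langle w'-w,y'-y\rangle\ge0,\qquad\|w'-w\|\le2L\|y'-y\|.\tag{4.1}$$
For $0<\varepsilon<1$ define
$$\Phi(y,w)=(1+\varepsilon)\|y+hw-x\|+\sqrt{\|y-hw-x+hu\|^2+\varepsilon^2}.$$
This function is continuous and nonnegative on the complete space $\Gamma$. Ekeland's principle [4] gives $(y,w)\in\Gamma$ with $\Phi(y,w)\le\Phi(x,u)$ and
$$\Phi(y',w')\ge\Phi(y,w)-\frac{\varepsilon}{3+6L}\bigl(\|y'-y\|+\|w'-w\|\bigr),\qquad(y',w')\in\Gamma.\tag{4.2}$$

Suppose that $y+hw\ne x$. Then $\Phi$ is Fréchet differentiable at $(y,w)$. Its partial gradients have the form $a+a'$ and $h(a-a')$, where $\|a\|=1+\varepsilon$ and $\|a'\|\le1$. Take $y'=y-t(a-a')$ and $w'$ as in (4.1). As $t\downarrow0$,
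$$\Phi(y',w')-\Phi(y,w)\le-t(\|a\|^2-\|a'\|^2)+o(t)\le-2\varepsilon t+o(t).$$
But (4.2) bounds this difference below by $-\varepsilon t$, a contradiction.

Hence $y=x-hw$, and $\Phi(y,w)\le\Phi(x,u)$ yields
$$h\|2w-u\|\le(1+\varepsilon)hr+\varepsilon.$$
For small $\varepsilon$, it follows that
$$\|w\|^2+\|w-u\|^2=\tfrac12\bigl(\|2w-u\|^2+r^2\bigr)\le(1+s)r^2.$$

Put $v=w+c(y-x)=w/(1+s)$. Then $v\in My$, $y=x-\ell v$ and $\|v\|\le r$, so $e\le2$. Since $\|w-v\|\le sr$, we have $\|w-u\|^2\ge(e^2/2-s^2)r^2$. Therefore
$$\frac{\|v\|^2}{r^2}\le\frac{1+s+s^2-e^2/2}{(1+s)^2}=1-\frac{s+e^2/2}{(1+s)^2}\le1-\frac{s+e^2}{4}.$$
Taking square roots proves (ii). $\square$

**REMARK 4.1.** The bound on $\|2w-u\|$ is an analogue of the localization of solutions in a ball obtained for convex values in [1], [11].

**ALGORITHM 4.1.** Suppose all values of $M$ are $(A,\alpha)$-thin. Given a state $(x,u,\xi)$, a radius $\delta>0$ and an integer $m\ge0$, put $\delta_j=\tau^j\delta$ and $V_0=\{u\}$. For $j=0,\dots,m$, do the following for each $w\in V_j$.

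1. Evaluate $M$ at $y(w)=J_\ell(x-\ell w)$.
2. Cover the part of $My(w)$ within distance $2\delta_j$ of $w$ by at most $A(4/\tau)^\alpha$ balls of radius $\tau\delta_j/2$ centered in $My(w)$.
3. Put each center $w'$ into $V_{j+1}$, and record the state
$$\Bigl(y(w),\ w',\ \frac{x-y(w)}{\ell}-w\Bigr).$$

Return a state of smallest residual among the initial state and those recorded.

**LEMMA 4.2.** *Algorithm 4.1 uses at most $(m+1)(4^\alpha A)^m\tau^{-\alpha m}$ evaluations. If a proximal pair $(y,v)$ for $x$ satisfies $\|v-u\|\le\delta$, then the returned state has residual at most*
$$\|x-y\|/\ell+3\tau^m\delta.$$

PROOF. The count follows from $|V_j|\le(A(4/\tau)^\alpha)^j$.

Suppose $w\in V_j$ satisfies $\|w-v\|\le\delta_j$, as $u$ does for $j=0$. Then $\|y(w)-y\|\le\ell\delta_j$. By (2.2), $My(w)$ contains a point within $L\ell\delta_j=\tau\delta_j/2$ of $v$. This point is within $2\delta_j$ of $w$, so some center $w'$ satisfies $\|w'-v\|\le\delta_{j+1}$.

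By induction, such $w$ and $w'$ exist for $j=m$. The corresponding state has residual at most
$$\|w'-w\|+\|x-y(w)\|/\ell\le\|x-y\|/\ell+3\delta_m.\qquad\square$$

**THEOREM 4.1.** *Let $M\in\mathcal M(c,L)$ have $(A,\alpha)$-thin values. Let $x_0\in\operatorname{dom}\partial\phi$ and $0<\varepsilon\le1/2$. Repeated use of Algorithm 4.1 finds $X$ with $r(X)\le\varepsilon r(x_0)$ in at most*
$$\kappa^{1+\alpha}\exp\bigl(C\sqrt{\ln2\kappa}\bigr)\ln(1/\varepsilon)$$
*evaluations, where $C$ depends only on $A$ and $\alpha$. If $\phi=0$, the exponent $1+\alpha$ can be replaced by $1+\alpha/2$.*

PROOF. We may assume $r(x_0)>0$. Start from a state with residual at most $2r(x_0)$. We describe one round, applied to a state with residual $r>0$.

For general $\phi$, take $\delta=\tau r/2$, and let $m$ be least with $\tau^m\le1/(18\kappa)$. Then $3\tau^m\delta\le sr/6$. By Lemmas 4.1(i) and 4.2, the new residual is at most $(1-s/6)r$.

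For $\phi=0$, let $m$ be least with $\tau^m\le\sqrt s/96$. Run Algorithm 4.1 with $\delta=\beta r$ for
$$\beta=\sqrt s,\ 2\sqrt s,\ 4\sqrt s,\ \dots,$$
ending with the first value that is at least $2$. Keep the best result. With $e$ as in Lemma 4.1(ii), the first $\beta\ge e$ satisfies
$$\beta\le2\sqrt{s+e^2}\le\frac{2(s+e^2)}{\sqrt s}.$$
For this run, $3\tau^m\delta\le(s+e^2)r/16$. By Lemma 4.2, the new residual is at most $(1-s/16)r$.

In both cases, $O((\kappa/\tau)\ln(1/\varepsilon))$ rounds suffice. Each round has $O(\ln2\kappa)$ runs, and $m=O(\sqrt{\ln2\kappa})$. By the minimality of $m$, we have $\tau^{-m}\le18\kappa/\tau$ in the first case, and $\tau^{-m}\le96\sqrt{2\kappa}\,\tau^{-3/2}$ in the second. Substituting into the count in Lemma 4.2 gives the stated bounds. $\square$

**REMARK 4.2.** For mappings with a fixed bound on the number of points in each value, Theorem 4.1 recovers the single-valued dependence on $\kappa$ up to a factor $\kappa^{o(1)}$. It beats the order $\kappa^2$ whenever $\alpha<1$, and whenever $\alpha<2$ if $\phi=0$. We do not know whether the exponents are sharp for $\alpha>0$.

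## References

[1] W.-J. Beyn and J. Rieger, *An iterative method for solving relaxed one-sided Lipschitz algebraic inclusions*, J. Optim. Theory Appl. **164** (2015), 154–172.

[2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. **184** (2020), 71–120.

[3] T. Donchev and E. Farkhi, *Stability and Euler approximation of one-sided Lipschitz differential inclusions*, SIAM J. Control Optim. **36** (1998), 780–796.

[4] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[5] C. Guille-Escuret, B. Goujaud, A. Ibrahim and I. Mitliagkas, *Gradient descent is optimal under lower restricted secant inequality and upper error bound*, Advances in Neural Information Processing Systems **35** (2022).

[6] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. i Mat. Metody **12** (1976), 747–756.

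[7] L. W. Liu and Y. Q. Li, *On generalized set-valued variational inclusions*, J. Math. Anal. Appl. **261** (2001), 231–240.

[8] S. B. Nadler, Jr., *Multi-valued contraction mappings*, Pacific J. Math. **30** (1969), 475–488.

[9] A. S. Nemirovsky and D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, New York, 1983.

[10] Yu. Nesterov and L. Scrimali, *Solving strongly monotone variational and quasi-variational inequalities*, Discrete Contin. Dyn. Syst. **31** (2011), 1383–1396.

[11] J. Rieger and T. Weth, *On the solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces*, arXiv:1501.00380 (2015).

[12] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

[13] E.-V. Vlatakis-Gkaragkounis and P. Xiong, *On the complexity of finding fixed points for set-valued contractions*, arXiv:2609.14101 (2026).

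[14] P. Yue, C. Fang and Z. Lin, *On the lower bound of minimizing Polyak–Łojasiewicz functions*, Proceedings of the 36th Conference on Learning Theory (2023).

[15] J. Zhang, M. Hong and S. Zhang, *On lower iteration complexity bounds for the convex concave saddle point problems*, Math. Program. **194** (2022), 901–935.

[16] Y. Zhao, Z. Liu and S. M. Kang, *On the generalized set-valued mixed variational inequalities*, Commun. Korean Math. Soc. **18** (2003).
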